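# Momentum Provably Accelerates Extrapolated SGD in Non-convex Large-batch Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrap-SGD (Lin et al., 2020) is distributed SGD with Nesterov momentum in which each worker extrapolates along its previous gradient. Its known non-convex guarantee is at best that of mini-batch SGD, and it worsens as the momentum grows. We show that the same algorithm is faster than mini-batch SGD.

Let $L$ be the smoothness constant and $\ell\le L$ a bound on the negative curvature. With constant parameters, $T$ rounds and global batch size $KB$, extrap-SGD attains the rate
$$\mathcal O\Big(\frac{\sqrt{L\ell}\,r_0}{T}+\sqrt{\frac{\ell r_0\sigma^2}{KBT}}\Big)$$
in a proximal measure of stationarity, where $r_0$ is the initial gap and $\sigma^2$ the gradient variance. Step decay of the learning rate transfers this rate to the squared gradient norm. The gain over mini-batch SGD is a factor $\sqrt{L/\ell}$, both in the number of rounds at large batch sizes and in the critical batch size. For $\ell=L$ our bound still improves the earlier one in its noise term and in its step-size range. We give matching lower bounds for each term, up to one momentum-dependent factor in the extrapolation term.

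## 1 Introduction

Large batches shorten training only up to a critical batch size. In experiments, momentum moves this limit outwards (Shallue et al., 2019). Lin et al. (2020) proposed extrap-SGD for this regime and proved that it converges on smooth non-convex objectives. Their tuned bound is smallest when the momentum is zero. Their Remark 4.7 leaves open whether momentum gives any speedup over mini-batch SGD.

This leads to the question of the present paper: *can extrap-SGD, with its update rule unchanged, be proved faster than mini-batch SGD on non-convex problems?*

Two features of the earlier analysis hide the speedup. First, one constant $L$ bounds both positive and negative curvature. For neural networks, the negative Hessian eigenvalues are often much smaller in magnitude than the largest positive ones (Ghorbani et al., 2019). Second, the squared gradient norm is averaged over the whole run. On $f(x)=Lx^2/2$ the first iterate alone contributes $2Lr_0/T$ to that average, whatever the algorithm does.

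We separate the two curvatures and use a criterion that agrees with the earlier one, up to a factor 3, when they are equal. Our contributions are:

- **A sharper convergence theorem** for extrap-SGD and all other extrapolation directions (Theorem 4.2). It needs no additional assumption.
- **A speedup from momentum** with constant parameters (Corollary 4.4). It carries over to the gradient norm under step decay (Theorem 4.6), and to non-smooth losses under Gaussian extrapolation (Corollary 4.8).
- **Lower bounds** showing that mini-batch SGD does not attain this rate and that every term of our bound is needed (Theorem 5.1).

## 2 Related Work

**Stochastic momentum on non-convex problems.** The closest work is Lin et al. (2020), whose analysis builds on Yu et al. (2019). Liu et al. (2020) show that heavy-ball momentum matches the rate of SGD. Mai and Johansson (2020) treat heavy-ball momentum on weakly convex functions. None of these results improves on SGD.

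**Provable speedups.** Acceleration is classical for convex objectives (Lan, 2012). Recent work on momentum and the critical batch size concerns quadratic or linear models (Garg and Dereziński, 2026; Morwani et al., 2026; Wang et al., 2026). If the Hessian is Lipschitz, faster non-convex rates are known for normalized, projected or randomized momentum (Cutkosky and Mehta, 2020; Patitucci et al., 2025; Hermant et al., 2026). We make no assumption on the continuity of the Hessian.

**Small negative curvature.** Methods that solve a sequence of regularized subproblems exploit $\ell\ll L$. See Carmon et al. (2018) and Lan et al. (2023) for exact gradients, and Allen-Zhu (2018) and Wang and Srebro (2019) for stochastic gradients. The last paper also obtains larger admissible batch sizes. The two terms of our rate appear in this literature, in several cases with logarithmic factors. What is new here, to our knowledge, is that plain Nesterov SGD and extrap-SGD attain both, without subproblems, regularization or logarithmic factors.

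**Techniques.** Our energy inequality is a stochastic, perturbed form of those of Wen et al. (2017) and Jin et al. (2018). The Moreau envelope as a potential comes from Davis and Drusvyatskiy (2019). Gradients at shifted points are treated as an inexact oracle, following Devolder et al. (2014). The growing curvature scales in our step-decay proof are inspired by the recursive regularization of Allen-Zhu (2018), but here they occur only in the analysis. Smoothing combined with acceleration is due to Duchi et al. (2012).

## 3 Extrapolated SGD and Stationarity

**Problem setting and notation.** We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$ with $K$ workers, each using mini-batches of size $B$. Let $r_0>0$ satisfy $f(x_0)-\inf f\le r_0$. The momentum factor is $u\in[0,1)$, and we write $\theta:=1-u$.

### 3.1 The algorithm

Fix a learning rate $\gamma>0$ and an inner learning rate $\hat\gamma\ge0$, and let $v_0=0$. Round $t$ of *extrapolated SGD* (Lin et al., 2020) is
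$$
\begin{aligned}
y_t&=x_t+uv_t, & z_t^k&=y_t-\hat\gamma\zeta_t^k,\\
g_t^k&=\tfrac1B\textstyle\sum_{i\in\mathcal I_t^k}\nabla f_i(z_t^k), & g_t&=\tfrac1K\textstyle\sum_{k=1}^Kg_t^k,\\
v_{t+1}&=uv_t-\gamma g_t, & x_{t+1}&=x_t+v_{t+1}.
\end{aligned}\tag{1}
$$
The directions $\zeta_t^k$ are chosen before the mini-batches $\mathcal I_t^k$ are drawn.

*Extrap-SGD* uses the stored gradient $\zeta_t^k=g_{t-1}^k$, with $\zeta_0^k=0$. Taking $\hat\gamma=0$ gives mini-batch SGD with Nesterov momentum. We write $z_t=\frac1K\sum_kz_t^k$, which is the point $\bar x_{t+1/2}$ of Lin et al.

### 3.2 Measuring stationarity

Let $\ell>0$ be such that $f+\frac\ell2\|\cdot\|^2$ is convex. Define the Moreau envelope and the *proximal gap* by
$$\varphi_\ell(x)=\min_p\big\{f(p)+\ell\|p-x\|^2\big\},\qquad \mathcal G_\ell(x)=2\ell\big(f(x)-\varphi_\ell(x)\big).$$
For $L$-smooth $f$, Lemma A.1 shows that
$$\max\Big\{\tfrac14\|\nabla\varphi_\ell(x)\|^2,\ \tfrac{\ell}{L+2\ell}\|\nabla f(x)\|^2\Big\}\le\mathcal G_\ell(x)\le\|\nabla f(x)\|^2.\tag{2}$$
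Thus $\mathcal G_\ell$ controls the usual Moreau-envelope criterion, and $\mathcal G_L$ equals $\|\nabla f\|^2$ up to a factor 3.

## 4 Theoretical Analysis

**Assumption 1 (Unbiased gradients).** All sample indices are drawn uniformly, independently of each other and of the past.

**Assumption 2 (Bounded variance).** $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 3 (Lipschitz gradient).** $\nabla f$ is $L$-Lipschitz.

Throughout, $\ell\in(0,L]$ is any number for which $f+\frac\ell2\|\cdot\|^2$ is convex. The choice $\ell=L$ is always valid. The individual $f_i$ need not be smooth. Proofs are in the appendix.

### 4.1 The known guarantee

**Theorem 4.1** (Lin et al., 2020, Theorem 4.4). *Suppose in addition that every $f_i$ is $L$-smooth. If $\gamma\le\frac{\theta^2}{L(1+3u+u^3)}$ and $\hat\gamma\le u^2\gamma/\theta^2$, then extrap-SGD satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(z_t)\|^2=\mathcal O\Big(\frac{\theta r_0}{\gamma T}+\frac{L\gamma\sigma^2}{\theta^2KB}+\frac{L^2\hat\gamma^2\sigma^2}{B}\Big).$$

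With $\hat\gamma\le\gamma/K$ and tuned $\gamma$, their Corollary 4.6 gives $\mathcal O\big(\frac{Lr_0}{\theta T}+\sqrt{\frac{Lr_0\sigma^2}{\theta KBT}}\big)$.

### 4.2 Accelerated convergence of extrap-SGD

Define
$$\mathcal M_\ell=\frac1T\sum_{t<T}\mathbb E\,\mathcal G_\ell(z_t),\qquad 
R_\ell=\frac{r_0}{T}\Big(\frac\theta\gamma+\frac\ell\theta\Big)+\frac{\ell\gamma\sigma^2}{\theta KB},\qquad 
A=1+\min\Big\{\frac1\theta,\frac{\gamma L}{\theta^2}\Big\}.$$

**Theorem 4.2** (Convergence of extrapolated SGD for non-convex functions). *Let Assumptions 1–3 hold, and let $\gamma\le\frac14\min\{1/L,\ \theta/\ell\}$.*

*(a) For arbitrary directions $\zeta_t^k$, put $\bar S=\frac{\hat\gamma^2}{TK}\sum_{t<T}\sum_k\mathbb E\|\zeta_t^k\|^2$. Then*
$$\mathcal M_\ell\le66R_\ell+256A\ell L\bar S.$$

*(b) For extrap-SGD with $\hat\gamma\le\max\big\{\frac18\sqrt{\gamma/L},\ \frac1{100L\sqrt A}\big\}$,*
$$\mathcal M_\ell\le322R_\ell+1024A\,\frac{\ell L\hat\gamma^2\sigma^2}{B}.$$

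**Remark 4.3.** Up to absolute constants, Theorem 4.2 contains Theorem 4.1. Take $\ell=L$ and $\gamma\le\theta^2/(4L)$, so that $A\le2$. For every $\hat\gamma\le1/(150L)$, inequality (2) gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(z_t)\|^2=\mathcal O\Big(\frac{\theta r_0}{\gamma T}+\frac{L\gamma\sigma^2}{\theta KB}+\frac{L^2\hat\gamma^2\sigma^2}{B}\Big).$$
The second term is smaller by a factor $1-u$, and $\hat\gamma$ is no longer tied to $u$ and $\gamma$. Theorem 4.2 also allows $\gamma$ of order $\theta/L$ instead of $\theta^2/L$.

The larger gain comes when $\ell<L$. The learning rate can then stay of order $1/L$ while the momentum approaches 1.

**Corollary 4.4** (Speedup from momentum). *Under Assumptions 1–3, run extrap-SGD with*
$$\gamma=\min\Big\{\frac1{64L},\frac{r_0KB}{\sigma^2T}\Big\},\qquad u=1-2\sqrt{\gamma\ell},\qquad 0\le\hat\gamma\le\frac18\sqrt{\frac{\gamma}{LK}}.\tag{3}$$
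*Then*
$$\mathcal M_\ell=\mathcal O\Big(\frac{\sqrt{L\ell}\,r_0}{T}+\sqrt{\frac{\ell r_0\sigma^2}{KBT}}\Big).$$

The range in (3) contains every $\hat\gamma\le\gamma/\sqrt K$, and in particular the default $\hat\gamma=\gamma/K$ of Lin et al.

**Remark 4.5** (Critical batch size). For $\epsilon^2\le \ell r_0$, reaching $\mathcal M_\ell\le\epsilon^2$ takes
$$T=\mathcal O\Big(\frac{\sqrt{L\ell}\,r_0}{\epsilon^2}+\frac{\ell r_0\sigma^2}{KB\,\epsilon^4}\Big)\tag{4}$$
rounds. The sample cost is $\mathcal O(\ell r_0\sigma^2/\epsilon^4)$ for all $KB\le\sqrt{\ell/L}\,\sigma^2/\epsilon^2$.

By Theorem 5.1(a), mini-batch SGD needs $\Omega(Lr_0/\epsilon^2)$ rounds at any batch size when $\epsilon^2<\ell r_0/8$. It can therefore have this sample cost only for $KB=\mathcal O((\ell/L)\sigma^2/\epsilon^2)$.

### 4.3 Small gradients through step decay

Consider the following schedule, with stages $j=0,\dots,J$ of $T$ rounds each and a decay factor $M$.

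- Every stage uses the momentum $u$ of (3).
- Stage $j$ uses the learning rates $\gamma/M^j$ and $\hat\gamma/M^j$, with $\gamma,\hat\gamma$ from (3).
- Each stage starts with empty buffers and outputs one of its points $z_t$, chosen uniformly. The next stage starts from that point.

**Theorem 4.6** (Convergence in gradient norm). *Let Assumptions 1–3 hold. Take $M=2\theta T$, and suppose that $M\ge4$ and $M^J\ge L/\ell$. For an absolute constant $C$, the output $\hat x$ of stage $J$ satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le C^{J+1}\Big(\frac{\sqrt{L\ell}\,r_0}{T}+\sqrt{\frac{\ell r_0\sigma^2}{KBT}}\Big).$$
*In particular, fix $J\ge1$ and let $\ell r_0/\epsilon^2\ge(L/\ell)^{1/J}$. Then the number of rounds in (4), with a constant depending only on $J$, suffices for $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.*

A single decay is enough once $\epsilon^2\le\ell^2r_0/L$.

**Remark 4.7.** For small $\epsilon$, both terms of (4) match known lower bounds. Linear-span methods need $\Omega(\sqrt{L\ell}\,r_0/\epsilon^2)$ exact gradients (Zhou and Gu, 2019). With a general bounded-variance oracle, every algorithm needs $\Omega(\ell r_0\sigma^2/\epsilon^4)$ samples already on $\ell$-smooth functions (Arjevani et al., 2023). Our proofs use neither result.

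### 4.4 Gaussian extrapolation without smoothness

So far the speedup has come from momentum. For non-smooth losses, independent local extrapolations also contribute.

**Corollary 4.8.** *Let $f$ be $G$-Lipschitz with $f+\frac\ell2\|\cdot\|^2$ convex. Let Assumption 1 hold, let Assumption 2 hold almost everywhere, and let $\epsilon\le G$. Run (1) with independent $\zeta_t^k\sim\mathcal N(0,I)$ and $\hat\gamma=\epsilon^2/(8\ell G\sqrt d)$. For suitable constant $\gamma$ and $u$, we have $\frac1T\sum_{t<T}\mathbb E\,\mathcal G_\ell(y_t)\le\epsilon^2$ with*
$$T=\mathcal O\Big(\Big(1+\frac{\ell r_0}{\epsilon^2}\Big)\Big(\frac{d^{1/4}G}{\epsilon}+\frac{G^2+\sigma^2/B}{K\epsilon^2}\Big)\Big).$$

With many workers this is of order $d^{1/4}\epsilon^{-3}$. The guarantee for the subgradient method is of order $\epsilon^{-4}$ at every batch size (Davis and Drusvyatskiy, 2019). Some dependence on $d$ is unavoidable (Liu, 2026), and we do not claim that $d^{1/4}$ is optimal.

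## 5 Lower Bounds

The instances below are convex and have $L$-smooth components. They satisfy our assumptions and those of Lin et al.

**Theorem 5.1.** *Fix $0<\ell\le L$, $r_0>0$ and $u\in[0,1)$, and consider extrap-SGD.*

*(a) Let $\sigma=0$. If $\gamma+2\hat\gamma>2/L$, the iterates are unbounded on $f(x)=Lx^2/2$ from any $x_0\ne0$. Otherwise, for every $T$ there is an instance with*
$$\|\nabla f(z_t)\|^2\ge\mathcal G_\ell(z_t)\ge\tfrac18\min\{\ell r_0,\ \theta Lr_0/T\}\qquad\text{for all }t<T.$$

*(b) Let $\hat\gamma=0$, and let $\gamma$ be as in Theorem 4.2. There is an instance with $\mathcal M_\ell\ge R_\ell/13$ for all large $T$.*

*(c) For any parameters allowed in Theorem 4.2(b), there is an instance with $\liminf_{T\to\infty}\mathcal M_\ell\ge c\,\ell L\hat\gamma^2\sigma^2/B$, where $c>0$ is an absolute constant.*

Part (a) with $u=\hat\gamma=0$ is the lower bound for mini-batch SGD. Its proof also covers every learning-rate schedule with steps at most $2/L$. Parts (b) and (c) show that each term of Theorem 4.2(b) has the right order, except possibly for the factor $A$. That factor is at most 2 throughout the range of Theorem 4.1.

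## 6 Conclusion

With momentum matched to the negative curvature, extrap-SGD needs fewer large-batch rounds than mini-batch SGD by a factor of order $\sqrt{L/\ell}$. Extrapolation along past gradients keeps this rate for $\hat\gamma$ up to order $\sqrt{\gamma/(LK)}$. We do not show that it improves on Nesterov momentum alone.

Our numerical constants are not optimized and are larger than those of Lin et al. Whether the factor $A$ is necessary remains open.

## Appendix A. Non-convex proof for extrapolated SGD

For use in Theorem 4.6, we prove Theorem 4.2 with $r_0$ replaced by any $r\ge0$ such that
$$f(x)\ge f(x_0)-r-\lambda\|x-x_0\|^2\ \text{ for all }x,\quad\text{for some }\ 0\le\lambda\le\min\Big\{\frac\ell4,\frac{\ell}{\theta T},\frac{\theta}{8\gamma T}\Big\}.\tag{H}$$
The stated theorem is the case $\lambda=0$, $r=r_0$. Adding a constant to $f$, we assume $f(x_0)=r$. Then $f(x)\ge-\lambda\|x-x_0\|^2$.

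Write $\varphi=\varphi_\ell$, $\mathcal G=\mathcal G_\ell$, $\bar\sigma^2=\sigma^2/(KB)$, and
$$\mu_t=\frac1K\sum_k\nabla f(z_t^k),\qquad S_t=\frac1K\sum_k\|z_t^k-y_t\|^2,\qquad\Gamma=\frac1T\sum_{t<T}\mathbb E\|\mu_t\|^2.$$
Thus $\bar S=\frac1T\sum_{t<T}\mathbb ES_t$.

Let $\mathbb E_t$ condition on everything that precedes the sampling in round $t$. Then $\mathbb E_tg_t=\mu_t$ and $\mathbb E_t\|g_t\|^2\le\|\mu_t\|^2+\bar\sigma^2$. In part (a) we may assume $\bar S<\infty$. In both parts, all second moments below are then finite by induction on $t$.

Subtracting the lower quadratic bound on $f(b)$ from the upper quadratic bound on $f(a)$, both expanded at $z$, gives
$$f(a)-f(b)\le\langle\nabla f(z),a-b\rangle+\tfrac L2\|a-z\|^2+\tfrac\ell2\|b-z\|^2.\tag{5}$$

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $p(x)$ be the minimizer defining $\varphi(x)$. Then $\nabla\varphi(x)=2\ell(x-p(x))$, inequality (2) holds, and for all $x,h$,*
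$$\varphi(x+h)\le\varphi(x)+\langle\nabla\varphi(x),h\rangle+\ell\|h\|^2,\tag{6}$$
$$\mathcal G(x+h)\le2\mathcal G(x)+6\ell L\|h\|^2.\tag{7}$$

*Proof.* Put $n(x)=2\ell(x-p(x))$, which equals $\nabla f(p(x))$ by optimality. Using $p(x)$ as a trial point for $\varphi(x+h)$ gives (6) with $n$ in place of $\nabla\varphi$.

For differences between two points, we have $\Delta x=\Delta p+\Delta n/(2\ell)$ and $\langle\Delta p,\Delta n\rangle\ge-\ell\|\Delta p\|^2$. Hence $\|\Delta x\|^2\ge\|\Delta n\|^2/(4\ell^2)$, so $n$ is $2\ell$-Lipschitz. Applying (6) at both $x$ and $x+h$ now shows that $n=\nabla\varphi$.

The function $f+\ell\|\cdot-x\|^2$ is $\ell$-strongly convex and $(L+2\ell)$-smooth. At $x$ its gradient is $\nabla f(x)$ and its suboptimality is $f(x)-\varphi(x)$. This suboptimality is therefore at least $\frac\ell2\|x-p(x)\|^2$, at least $\frac{\|\nabla f(x)\|^2}{2(L+2\ell)}$, and at most $\frac{\|\nabla f(x)\|^2}{2\ell}$. This gives (2).

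Finally, $\psi=f-\varphi$ is nonnegative and $3L$-smooth, so $\|\nabla\psi\|^2\le6L\psi$. Therefore
$$\psi(x+h)\le\psi(x)+\frac{\|\nabla\psi(x)\|^2}{6L}+3L\|h\|^2\le2\psi(x)+3L\|h\|^2,$$
which is (7). ∎

The next lemma bounds the velocities. Because of Nesterov's look-ahead, the velocity is charged only with the negative curvature.

**Lemma A.2.** *Let $\beta=\min\{2L,\ 4\gamma L^2/\theta\}$ and $\Xi=r+T(\gamma\bar\sigma^2+\beta\bar S)$, and put*
$$V=\frac1{2\gamma}\mathbb E\|v_T\|^2+\sum_{t<T}\mathbb E\Big[\frac\theta{4\gamma}\|v_t\|^2+\frac\gamma4\|\mu_t\|^2\Big].$$
*Then*
$$\mathbb Ef(x_T)+V\le\Xi,\qquad \mathbb E\|x_T-x_0\|^2\le\frac{4\gamma T}\theta V,\qquad V\le2\Xi.$$

*Proof.* We first show that
$$f(x_{t+1})-f(x_t)\le\langle\mu_t,v_{t+1}\rangle+\frac\gamma4\|g_t\|^2+\frac\theta{4\gamma}\|v_t\|^2+\beta S_t.\tag{8}$$
Recall that $x_{t+1}-y_t=-\gamma g_t$, $x_t-y_t=-uv_t$, $L\le\frac1{4\gamma}$ and $\ell\le\frac\theta{4\gamma}$.

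Apply (5) with $(a,b,z)=(x_{t+1},x_t,z_t^k)$ and average over $k$. The quadratic terms are at most
$$L\gamma^2\|g_t\|^2+\ell\|v_t\|^2+(L+\ell)S_t.$$
This proves (8) with $2L$ in place of $\beta$.

Alternatively, apply (5) with $z=y_t$. The quadratic terms are now at most $\frac\gamma8\|g_t\|^2+\frac\theta{8\gamma}\|v_t\|^2$. The vector $e=\nabla f(y_t)-\mu_t$ satisfies $\|e\|^2\le L^2S_t$, and Young's inequality gives
$$\langle e,v_{t+1}\rangle\le\frac\gamma8\|g_t\|^2+\frac\theta{8\gamma}\|v_t\|^2+\Big(2\gamma+\frac{2\gamma}\theta\Big)\|e\|^2.$$
This proves (8) with $4\gamma L^2/\theta$ in place of $\beta$, so (8) holds.

Next,
$$\mathbb E_t\Big[\langle\mu_t,v_{t+1}\rangle+\frac{\|v_{t+1}\|^2}{2\gamma}\Big]=\frac{u^2\|v_t\|^2}{2\gamma}-\gamma\|\mu_t\|^2+\frac\gamma2\mathbb E_t\|g_t\|^2.$$
Combining this with (8) and $u^2\le1-\theta$ gives
$$\mathbb E_t\Big[f(x_{t+1})+\frac{\|v_{t+1}\|^2}{2\gamma}\Big]\le f(x_t)+\frac{\|v_t\|^2}{2\gamma}-\frac\theta{4\gamma}\|v_t\|^2-\frac\gamma4\|\mu_t\|^2+\gamma\bar\sigma^2+\beta S_t.$$
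Summing over $t$ proves the first claim. The second follows from $\|x_T-x_0\|^2\le T\sum_{t=1}^T\|v_t\|^2$. By (H), it gives $-\mathbb Ef(x_T)\le V/2$, and the third claim follows. ∎

We now bound the proximal gap by the velocities. The idea is to take a damped second difference of $\varphi$ along the iterates, since $\varphi$ has curvature at most $2\ell$.

**Lemma A.3.**
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(y_t)\le\frac{\theta r}{\gamma T}+\frac{16\ell V}{\theta T}+\ell\gamma\bar\sigma^2+3\ell L\bar S.$$

*Proof.* Let $p_t=p(y_t)$ and $n_t=\nabla\varphi(y_t)$. Apply (5) with $(a,b,z)=(y_t,p_t,z_t^k)$, use $\frac\ell2\|p_t-z_t^k\|^2\le\ell\|p_t-y_t\|^2+\ell\|y_t-z_t^k\|^2$, and average over $k$. This gives $f(y_t)-\varphi(y_t)\le\langle\mu_t,y_t-p_t\rangle+\frac32LS_t$, that is,
$$\mathcal G(y_t)\le\langle\mu_t,n_t\rangle+3\ell LS_t.\tag{9}$$

Set $x_{-1}=x_0$, so that $x_{t-1}=x_t-v_t$ for all $t\ge0$. Using (6) once at $y_t$ and twice at $x_t$,
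$$\begin{aligned}
\varphi(x_{t+1})&\le\varphi(y_t)-\gamma\langle n_t,g_t\rangle+\ell\gamma^2\|g_t\|^2,\\
\varphi(y_t)+u\varphi(x_{t-1})&\le(1+u)\varphi(x_t)+2\ell\|v_t\|^2.
\end{aligned}$$
With $\Phi_t=\varphi(x_t)-u\varphi(x_{t-1})$, the sum of these inequalities is
$$\gamma\langle n_t,g_t\rangle\le\Phi_t-\Phi_{t+1}+2\ell\|v_t\|^2+\ell\gamma^2\|g_t\|^2.\tag{10}$$

We have $\Phi_0=\theta\varphi(x_0)\le\theta r$. To bound $\Phi_T$, let $p=p(x_T)$ and $a=x_T-p$. Using $p$ as a trial point for $\varphi(x_{T-1})$,
$$-\Phi_T\le-\theta f(p)+\ell\big(u\|a-v_T\|^2-\|a\|^2\big).$$
By (H), $-f(p)\le\lambda\|p-x_0\|^2\le\frac\ell2\|a\|^2+2\lambda\|x_T-x_0\|^2$. Hence
$$\begin{aligned}
-\Phi_T&\le\ell\Big(-\frac\theta2\|a\|^2+2\|a\|\|v_T\|+\|v_T\|^2\Big)+2\theta\lambda\|x_T-x_0\|^2\\
&\le\frac{3\ell}\theta\|v_T\|^2+2\theta\lambda\|x_T-x_0\|^2.
\end{aligned}$$
By Lemma A.2 and (H), the last term has expectation at most $8\lambda\gamma TV\le\frac{8\ell\gamma}\theta V$. By the definition of $V$,
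$$\frac{3\ell}\theta\mathbb E\|v_T\|^2+\sum_{t<T}\mathbb E\big[2\ell\|v_t\|^2+\ell\gamma^2\|\mu_t\|^2\big]\le\frac{8\ell\gamma}\theta V.$$
Summing (10) therefore gives
$$\gamma\sum_{t<T}\mathbb E\langle n_t,\mu_t\rangle\le\theta r+\frac{16\ell\gamma}\theta V+\ell\gamma^2T\bar\sigma^2.$$
Divide by $\gamma T$ and use (9). ∎

**Lemma A.4.** *For extrap-SGD with $\hat\gamma^2L^2\le\frac12$, we have $\bar S\le2\hat\gamma^2(\Gamma+\sigma^2/B)$.*

*Proof.* The mean minimizes the average squared distance, so
$$\frac1K\sum_k\|\nabla f(z_t^k)\|^2\le\|\mu_t\|^2+\frac1K\sum_k\|\nabla f(z_t^k)-\nabla f(y_t)\|^2\le\|\mu_t\|^2+L^2S_t.$$
Since $S_{t+1}=\frac{\hat\gamma^2}K\sum_k\|g_t^k\|^2$, we get $\mathbb E_tS_{t+1}\le\hat\gamma^2(\|\mu_t\|^2+\sigma^2/B)+\frac12S_t$. Sum over $t$ and use $S_0=0$. ∎

### A.2 Main proof of Theorem 4.2

**Part (a).** Since $\|z_t-y_t\|^2\le S_t$, inequality (7) and Lemmas A.2 and A.3 give
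$$\mathcal M_\ell\le\frac{2\theta r}{\gamma T}+\frac{64\ell}\theta\Big(\frac rT+\gamma\bar\sigma^2+\beta\bar S\Big)+2\ell\gamma\bar\sigma^2+12\ell L\bar S.$$
The claim follows from $\beta/\theta\le4L(A-1)$.

**Part (b).** Lemma A.4 applies under either bound on $\hat\gamma$. By part (a), it suffices to show
$$A\ell L\bar S\le R_\ell+4A\ell L\hat\gamma^2\sigma^2/B.\tag{11}$$

*Case 1: $\hat\gamma^2\le\gamma/(64L)$.* Lemma A.2 gives $\Gamma\le\frac8\gamma\big(\frac rT+\gamma\bar\sigma^2+2L\bar S\big)$. Inserting this in Lemma A.4,
$$L\bar S\le\frac14\Big(\frac rT+\gamma\bar\sigma^2\Big)+\frac12L\bar S+\frac{2L\hat\gamma^2\sigma^2}B.$$
Rearrange, multiply by $A\ell$, and use $A\le2/\theta$ in the first term. This gives (11).

*Case 2: $A\hat\gamma^2L^2\le10^{-4}$.* If $\gamma L>\theta/4$, then $1/A\le4\theta\le16\gamma L$, and Case 1 applies.

Otherwise part (a) applies with $L$ in place of $\ell$, and (H) remains valid. By smoothness and (2),
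$$\|\mu_t\|^2\le2\|\nabla f(z_t)\|^2+2L^2S_t\le6\mathcal G_L(z_t)+2L^2S_t.$$
Hence $\Gamma\le396R_L+1538AL^2\bar S$. Lemma A.4 now gives
$$AL^2\bar S\le\tfrac12R_L+\tfrac12AL^2\bar S+2AL^2\hat\gamma^2\sigma^2/B.$$
Rearrange, multiply by $\ell/L$, and use $\frac\ell LR_L\le R_\ell$. This gives (11). ∎

## Appendix B. Proofs of the tuned rates

Suppose that $\gamma\le\frac1{64L}$, $\theta^2=4\gamma\ell$ and $\hat\gamma^2\le\frac\gamma{64LK}$. Then $\theta\le\frac14$ and $\gamma\ell\le\theta/4$, so Theorem 4.2(b) applies. Moreover,
$$R_\ell=\frac{5\ell r}{\theta T}+\frac{\theta\bar\sigma^2}4,\qquad\frac{A\ell L\hat\gamma^2\sigma^2}B\le\frac{\ell\gamma\bar\sigma^2}{32\,\theta}\le R_\ell.$$
So, under (H), there is an absolute constant $C_0\ge1$ with
$$\mathcal M_\ell\le C_0\Big(\frac{\ell r}{\theta T}+\theta\bar\sigma^2\Big).\tag{12}$$

### B.1 Proof of Corollary 4.4

For the parameters (3),
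$$E_T:=\frac{\ell r_0}{\theta T}=\max\Big\{\frac{4\sqrt{L\ell}\,r_0}T,\ \frac12\sqrt{\frac{\ell r_0\bar\sigma^2}T}\Big\}.$$
Since $\gamma\bar\sigma^2\le r_0/T$, we also have $\theta\bar\sigma^2=4\gamma\ell\bar\sigma^2/\theta\le4E_T$. Inequality (12) with $r=r_0$ gives $\mathcal M_\ell\le5C_0E_T$. ∎

### B.2 Proof of Theorem 4.6

Put
$$\ell_j=M^j\ell,\qquad L_j=\max\{L,\ell_j\},\qquad\gamma_j=\gamma/M^j,\qquad\hat\gamma_j=\hat\gamma/M^j.$$
The pair $(\ell_j,L_j)$ is a valid pair of curvature bounds for $f$. Since $L_j\le M^jL$,
$$\gamma_j\le\frac1{64L_j},\qquad\theta^2=4\gamma_j\ell_j,\qquad\hat\gamma_j^2\le\frac{\gamma_j}{64L_jK}.$$

Let $w_j$ be the output of stage $j$, and let $a_j=\mathbb E\,\mathcal G_{\ell_j}(w_j)$. By Section B.1, $a_0\le5C_0E_T$.

For $j\ge1$, condition on the starting point $w_{j-1}$. By the definition of the envelope, for all $x$,
$$f(x)\ge f(w_{j-1})-r-\lambda\|x-w_{j-1}\|^2,\qquad r=\frac{\mathcal G_{\ell_{j-1}}(w_{j-1})}{2\ell_{j-1}},\quad\lambda=\ell_{j-1}.$$
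Here $\lambda=\frac{\ell_j}{2\theta T}=\frac\theta{8\gamma_jT}\le\frac{\ell_j}4$, so (H) holds for stage $j$. Also $\frac{\ell_jr}{\theta T}=\mathcal G_{\ell_{j-1}}(w_{j-1})$. Inequality (12) therefore gives
$$a_j\le C_0(a_{j-1}+4E_T),$$
and by induction $a_J\le(5C_0)^{J+1}E_T$. Since $\ell_J=L_J$, inequality (2) gives $\mathbb E\|\nabla f(w_J)\|^2\le3a_J$. This proves the first claim.

For the second, choose $T$ of the order (4) such that $3(5C_0)^{J+1}E_T\le\epsilon^2$. Then $M=2\ell r_0/E_T\ge4\ell r_0/\epsilon^2\ge4(L/\ell)^{1/J}$, so both conditions on $M$ hold. ∎

### B.3 Proof of Corollary 4.8

Let $F(x)=\mathbb Ef(x-\hat\gamma\zeta)$ with $\zeta\sim\mathcal N(0,I)$. Then $F+\frac\ell2\|\cdot\|^2$ is convex, and
$$|F-f|\le G\hat\gamma\sqrt d=\frac{\epsilon^2}{8\ell}.$$
The envelopes of $F$ and $f$ differ by at most the same amount, so their proximal gaps differ by at most $\epsilon^2/2$. The initial gap of $F$ is at most $r_0+\epsilon^2/(4\ell)$.

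Gaussian integration by parts gives $\nabla^2F(x)=-\hat\gamma^{-1}\mathbb E[\nabla f(x-\hat\gamma\zeta)\zeta^\top]$. Hence $F$ is $L_F$-smooth with
$$L_F=G/\hat\gamma=8\ell G^2\sqrt d/\epsilon^2\ge\ell.$$

Given the past and $y_t$, the vectors $g_t^k$ are independent with mean $\nabla F(y_t)$ and variance at most $G^2+\sigma^2/B$. So (1) is Nesterov SGD on $F$ without extrapolation, with $\bar\sigma^2=(G^2+\sigma^2/B)/K$. In that case Appendix A uses only the conditional mean and variance of $g_t$. Apply Corollary 4.4 to $F$ with target $\epsilon^2/2$. ∎

## Appendix C. Proof of Theorem 5.1

**Part (a).** With $\sigma=0$ all workers coincide. Setting $g_{-1}=0$, the update (1) gives
$$z_t=y_t-\hat\gamma g_{t-1},\qquad y_{t+1}-y_t=-\gamma g_t-\gamma u\sum_{j=0}^tu^jg_{t-j}.\tag{13}$$

For $f=Lx^2/2$, the power series $Z(s)=\sum_tz_ts^t$ therefore satisfies $Z(s)q(s)=x_0$, where
$$q(s)=1-s+Ls\Big(\gamma+\frac{\gamma u}{1-us}+\hat\gamma(1-s)\Big).$$
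If $\gamma+2\hat\gamma>2/L$, then $q(-1)<0<q(0)$, so $q$ vanishes somewhere in $(-1,0)$. The radius of convergence of $Z$ is then below 1, and $(z_t)$ is unbounded.

Otherwise put $\alpha^2=\frac14\min\{\ell r_0,\theta Lr_0/T\}$ with $\alpha>0$. Let $f(0)=0$, let $f'(x)$ be $\ell x$ clipped to $[-\alpha,\alpha]$, and take $x_0=r_0/\alpha$. Then $f(x_0)\le r_0$. By (13), for $t<T$,
$$|z_t-x_0|\le\alpha\Big(\frac{\gamma T}\theta+\hat\gamma\Big)\le\frac{2\alpha T}{\theta L}\le\frac{r_0}{2\alpha}.$$
Hence $z_t\ge r_0/(2\alpha)\ge2\alpha/\ell$. The trial point $z_t-\alpha/(2\ell)$ lies in the linear part of $f$, and it gives $\mathcal G_\ell(z_t)\ge\alpha^2/2$.

**Part (b).** Take the two components $f_\pm(x)=\frac\ell2x^2\pm\sigma x$, and let $x_0^2=2r_0/\ell$. Then $\mathcal G_\ell(x)=\ell^2x^2/3$ and $z_t=y_t$.

Put $a=\gamma\ell\le\theta/4$ and $b=(1-a)u$, so that $\theta\le1-b\le\frac54\theta$. The iteration is
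$$x_{t+1}=(1-a)y_t-\gamma\xi_t=(1+b-a)x_t-bx_{t-1}-\gamma\xi_t,$$
where the $\xi_t$ are i.i.d., centered, and have variance $\bar\sigma^2$. This is a stable second-order autoregression. By the Yule–Walker equations, its impulse response $(h_t)$, with $h_{-1}=0$ and $h_0=1$, satisfies
$$H:=\sum_th_t^2=\frac{1+b}{a(1-b)(2+2b-a)}\ge\frac1{2a(1-b)},\qquad\sum_th_th_{t-1}=\Big(1-\frac a{1+b}\Big)H.$$

Since $\mathbb Ex_t=x_0(h_t-bh_{t-1})$,
$$\sum_{t\ge0}(\mathbb Ex_t)^2=x_0^2H\Big((1-b)^2+\frac{2ab}{1+b}\Big)\ge x_0^2\Big(\frac\theta{2a}+\frac2{5\theta}-\frac12\Big).$$
Using $|\mathbb Ey_t|\ge|\mathbb Ex_{t+1}|$ and $\theta/a\ge4$, we obtain
$$\sum_{t\ge0}(\mathbb Ey_t)^2\ge\frac{x_0^2}8\Big(\frac\theta a+\frac1\theta\Big).$$

Moreover $y_t=(1+u)x_t-ux_{t-1}$, so the triangle inequality in $L^2$ gives
$$\liminf_t\operatorname{Var}y_t\ge\lim_t\operatorname{Var}x_t=\gamma^2\bar\sigma^2H\ge\frac{2\gamma^2\bar\sigma^2}{5a\theta}.$$
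Adding the contributions of the mean and the variance, as $T\to\infty$,
$$\mathcal M_\ell\ge(1-o(1))\Big[\frac{r_0}{12T}\Big(\frac\theta\gamma+\frac\ell\theta\Big)+\frac{2\ell\gamma\bar\sigma^2}{15\theta}\Big].$$
This is at least $R_\ell/13$ for large $T$.

**Part (c).** For $x=(a,b)\in\mathbb R^2$, take $x_0=0$ and the components $f_\pm=f\pm\sigma b$, where
$$f(a,b)=\frac\ell4a^2+\frac18\big(\sqrt L\,b-\sqrt\ell\,a\big)_+^2+\frac18\big(-\sqrt L\,b-\sqrt\ell\,a\big)_+^2.$$
This is a valley that narrows towards its minimizer. The function is convex and $C^1$, and its Hessian is at most $\operatorname{diag}(\ell,L/2)$ wherever it exists. It is homogeneous of degree two and satisfies
$$f\ge\frac\ell4a^2+\frac\ell8(|b|-|a|)_+^2\ge\frac\ell{16}\|x\|^2.$$
The trial point $\frac{31}{32}x$ therefore gives $\mathcal G_\ell(x)\ge\ell^2\|x\|^2/512$. Direct differentiation gives
$$\partial_af(a,b)\le\tfrac34\ell a-\tfrac14\sqrt{L\ell}\,|b|.\tag{14}$$

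Write $z_t^k=(a_t^k,b_t^k)$, and let $\xi_t^k$ be the scalar mini-batch noise of worker $k$. For $t\ge1$, the coordinate $b_t^k$ equals $-(\hat\gamma+\gamma(1+u)/K)\,\xi_{t-1}^k$ plus a term independent of $\xi_{t-1}^k$. This noise is symmetric, with second moment $\sigma^2/B$ and fourth moment at most $3\sigma^4/B^2$. By symmetry and Hölder's inequality,
$$\mathbb E|b_t^k|\ge\hat\gamma\,\mathbb E|\xi_{t-1}^k|\ge\frac{\hat\gamma\sigma}{\sqrt{3B}}.$$

By (11), $\bar S$ stays bounded as $T\to\infty$. Lemma A.2 then gives $\mathbb E\|x_T\|^2+\mathbb E\|v_T\|^2=\mathcal O(T)$. Since
$$\gamma\sum_{t<T}g_t=-\theta(x_T-x_0)-uv_T,$$
it follows that $\frac1T\sum_{t<T}\mathbb E\mu_t\to0$. Averaging (14) over workers and rounds yields
$$\liminf_{T\to\infty}\frac1{TK}\sum_{t<T}\sum_k\mathbb Ea_t^k\ge\frac13\sqrt{\frac L\ell}\,\frac{\hat\gamma\sigma}{\sqrt{3B}}.$$
By Jensen's inequality,
$$\liminf_{T\to\infty}\mathcal M_\ell\ge\frac1{512\cdot27}\cdot\frac{\ell L\hat\gamma^2\sigma^2}B.\qquad∎$$
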